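# Local estimation in spatially invariant lattice systems: when is no sharing distance enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study from how far measurements must be collected to estimate the state at one site of a spatially invariant system. The plants are linear and Gaussian, evolve in discrete time on $\mathbb Z^d$, and have finite-range couplings. The decay of the Kalman gain is the usual proxy for this distance. We show that whether a bounded distance suffices depends instead on unobservable modes at complex spatial frequencies, through a number $\gamma$ that we call the exposure. If $\gamma<1$, the loss from a finite radius is exponentially small, uniformly in time. If $\gamma>1$, every estimator of fixed radius has exponentially growing error, and the radius must grow at least linearly in time. This can happen even when the Kalman gain is completely decentralized. For detectable plants whose unstable unobservable modes are geometrically simple, we find the exact speed at which the radius must grow and the exact error exponent at lower speeds. In one dimension, both are given by a Dirichlet problem on the spectral curve. For generic plants, a bounded radius suffices with more than $d$ sensors per site. With fewer than $d$, no sublinear radius improves on the open-loop error exponent of a generic unstable plant.

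## I. Introduction

Optimal feedback for spatially invariant systems is centralized, but its gains decay exponentially in space [2]. Arbelaiz, Bamieh, Hosoi and Jadbabaie [1] computed this decay for the Kalman filter from branch points in the complex spatial frequency plane. They also found a matching condition under which the gain is supported at a single point. They proposed the decay rate as a proxy for how far measurements need to be shared.

A local gain does not confine information, because the filter also passes estimates between sites. We therefore study the question behind the proxy: *if a site may use all past measurements within distance $R$, in any way it likes, how large must $R$ be for it to do nearly as well as the centralized filter?*

The answer involves *hidden modes*. These are exponential solutions, possibly unbounded in space, that produce zero output. Detectability only concerns the spatially bounded ones. Informally, however, an unstable plant creates large fluctuations outside any finite window, and these can imitate an unbounded hidden mode inside it. The assumptions of [1], a scalar field and an output symbol without zeros, exclude hidden modes. Our results describe what happens once they are allowed.

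Earlier work gives guarantees for truncated gains [3], [4], which restrict the direct links but not the eventual reach of a measurement. System level synthesis restricts the closed-loop responses themselves and tests feasibility at a given radius [5]. Explicit parametrizations exist for decoupled, stable or fully actuated plants [6]. Zhou and Matias [7] recently proved an exponentially small loss for exactly localized responses under a local deadbeat hypothesis, and noted that stabilizability alone does not ensure localizability. When all responses must have finite range, the relevant tests are the rank conditions of systems over rings [8], whose generic behavior is known [9], [10]. Here only the measurements are restricted, and those rank conditions are no longer necessary (Section VII-B). The dimension-dependent limitations in [11] have a different source, namely relative feedback, and are polynomial in the network size.

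**Main Contributions.** For finite-range, discrete-time plants on $\mathbb Z^d$:

1. We decide whether a bounded radius suffices, for every plant off the threshold $\gamma=1$. For detectable plants off this threshold, the required radius is either bounded or linear in time.
2. For detectable plants with geometrically simple unstable hidden modes, we determine the exact *sharing speed* and error exponent.
3. We compare the number $p$ of sensors per site with $d$. Generically, $p>d$ permits a bounded radius. For $p<d$, a sublinear radius leaves the error exponent of a generic unstable plant unchanged.

Several ideas come from elsewhere. Continuing eigenvalues to complex frequencies goes back to the theory of absolute instability [12]. Gelfand theory was applied to distributed systems in [13]. Our extremal function is of Siciak type [14], and deriving subharmonicity from a local maximum principle follows Wermer [15].

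**Paper Structure.** Section II collects the tools, and Section III states the problem and the results. Sections IV–VI contain the proofs, with two technical lemmas deferred to the appendices. Section VII presents case studies, and Section VIII concludes.

## II. Mathematical Preliminaries

**a) Notation.** Let $\mathbb T$ be the unit circle and $\mathbb C_*=\mathbb C\setminus\{0\}$. For $x\in\mathbb Z^d$, let $|x|=\max_i|x_i|$. For vectors and matrices, $|\cdot|$ is the Frobenius norm. We write $\|f\|_S=\sup_S|f|$, and $\|f\|_2$ for the $\ell^2$ norm of the coefficients of $f$. The positive constants $c$ and $M$ may change from line to line, and never depend on the time $t$ or the radius $R$.

A matrix Laurent polynomial $f(z)=\sum_x f_xz^x$ has *radius* $R$ if $f_x=0$ for $|x|>R$. It acts on fields by $[f\psi](x)=\sum_{x'}f_{x'}\psi(x+x')$. Real spatial frequencies correspond to $z\in\mathbb T^d$. With $\kappa(z)=\sum_i\big|\log|z_i|\big|$,

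$$|f(z)|\le(2R+1)^{d/2}e^{R\kappa(z)}\|f\|_2.\tag{1}$$

**b) Classical tools.** We use standard commutative algebra [16] and the following three facts.

**Fact 1** (Two constants; see [17]). *Let $Y$ be a connected complex manifold, and let $L_0\subset Y$ be a closed cube of $\mathbb R^d\subset\mathbb C^d$ in some chart. For every compact $L\subset Y$ there are a compact $L_1\subset Y$ and $\vartheta\in(0,1)$ such that*
$$\|g\|_L\le\|g\|_{L_0}^{\vartheta}\|g\|_{L_1}^{1-\vartheta}$$
*for all holomorphic $g$. Any $\vartheta<1$ is allowed if $L$ is a small enough neighborhood of the center of $L_0$.*

**Fact 2** (Gelfand and Rossi; see [18]). *Let $\mathcal B$ be a commutative unital Banach algebra.*

*(a) A matrix over $\mathcal B$ has a left inverse if its image under every character has full column rank.*

*(b) If $U$ is an open set of characters disjoint from the Shilov boundary, then $\sup_U|f|\le\sup_{\partial U}|f|$ for all $f\in\mathcal B$.*

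**Fact 3** (Generic triviality [19]). *A morphism of complex algebraic varieties with irreducible target is a topological fiber bundle over a nonempty Zariski-open set.*

## III. Problem Formulation & Main Results

### A. The spatially invariant system

The plant is

$$\psi_{t+1}=A\psi_t+w_t,\qquad y_t=C\psi_t+\eta_t,\tag{2}$$

with $\psi_t(x)\in\mathbb R^n$, $y_t(x)\in\mathbb R^p$ and $x\in\mathbb Z^d$. Two assumptions hold throughout.

**Assumption 1** (Finite range). $A$ and $C$ are matrix Laurent polynomials with real coefficients and radius $\ell\ge1$.

**Assumption 2** (White noise). The vectors $\psi_0(x)$, $w_t(x)$ and $\eta_t(x)$ are independent standard Gaussians.

Put $\chi(z,s)=\det(sI-A(z))$. The *spectral variety*, its part at real frequencies, and the open-loop spectral radius are

$$V=\{\chi=0\}\subset\mathbb C_*^d\times\mathbb C,\qquad V_0=V\cap\{z\in\mathbb T^d\},\qquad \rho=\max_{V_0}|s|.$$

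A *hidden mode* is a triple $(z,s,\xi)$ with $\xi\ne0$, $A(z)\xi=s\xi$ and $C(z)\xi=0$. It gives the noise-free solution $s^tz^x\xi$ with zero output. Let $Z\subset V$ be the set of pairs $(z,s)$ that occur. The plant is *detectable* if $|s|<1$ on $Z\cap V_0$.

Let $\delta(z)$ be the discriminant in $s$ of the squarefree part of $\chi$. Points of $V^\circ=V\cap\{\delta\neq0\}$ are called *regular*. They form a complex manifold that is a finite covering of $\{\delta\ne0\}$. The Riesz projector $\Pi(z,s)$ of $A(z)$ at $s$ is holomorphic on $V^\circ$. For $r>0$, put $V_r^\circ=V^\circ\cap\{|s|>r\}$.

**Definition 1** (Exposure). A point of $V_r^\circ$ is *$r$-linked* if its connected component in $V_r^\circ$ meets $V_0$.

A hidden mode $(z_0,s_0,\xi)$ with $|s_0|>r$ is *$r$-exposed* if the following holds for every row vector $f(z)$ holomorphic near $z_0$: if $f(z)\Pi(z,s)=0$ at all $r$-linked points with $z$ near $z_0$, then $f(z_0)\xi=0$.

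The *exposure* $\gamma$ is the supremum of the $r$ for which an $r$-exposed mode exists. It is zero if there is no such $r$.

The row vectors are needed only where eigenvalues cross. For a scalar field, the definition reduces to

$$\gamma=\sup_{\text{paths}}\ \min_{z\in\text{path}}|A(z)|,\tag{3}$$

over paths in $\mathbb C_*^d$ from $\mathbb T^d$ to a zero of $C$. In general $\gamma(\alpha A,C)=\alpha\gamma(A,C)$ for $\alpha>0$, so $\gamma=1$ occurs for at most one scaling of $A$.

### B. The filtering problem

The least error attainable with radius $R$ is

$$J(R,t)=\mathbb E\Big|\psi_t(0)-\mathbb E\big[\psi_t(0)\,\big|\,y_\tau(x):|x|\le R,\ 0\le\tau<t\big]\Big|^2.$$

No restriction is placed on linearity, memory or computation. The centralized Kalman filter attains $J(\infty,t)$, which is bounded in $t$ for detectable plants. The *sharing radius* $R_\varepsilon(t)$ is the least $R$ with $J(R,t)\le J(\infty,t)+\varepsilon$.

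### C. Main results

**Theorem 1** (Exposure test).

*(i) If $\gamma<1$, the plant is detectable, and for all sufficiently large $R$,*
$$\sup_t\,[J(R,t)-J(\infty,t)]\le Me^{-cR}.$$

*(ii) If $\gamma>1$, then $J(R,t)\ge c\,e^{ct-MR}$ for all $R$ and $t$.*

To find the exact trade-off between $R$ and $t$, fix a speed $v>0$. Let $\mathcal P_t$ be the span of the monomials $z^xs^j$ with $|x|\le vt$ and $0\le j\le t$. With $\mathcal K=\mathbb T^{d+1}\cup V_0$, define the extremal function

$$G_v(z,s)=\sup\Big\{\tfrac1t\log|g(z,s)|:\ t\ge1,\ g\in\mathcal P_t,\ \|g\|_{\mathcal K}\le1\Big\}.$$

It depends on the plant only through $V_0$. Set

$$E(v)=\sup_{(z,s)\in Z,\ |s|\ge1}\big[\log|s|-G_v(z,s)\big],\qquad v_*=\inf\{v>0:E(v)<0\},$$

where $E=-\infty$ if there is no such point. We call $v_*$ the *sharing speed*.

A plant is *simple* if $\dim\ker(sI-A(z))=1$ at all $(z,s)\in Z$ with $|s|>1$. Every plant with $n=1$ is simple.

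**Theorem 2** (Sharing speed). *Let the plant be detectable.*

*(i) The speed $v_*$ is finite, and for every $v>v_*$,*
$$J(vt,t)-J(\infty,t)\le Me^{-ct}.$$

*(ii) If the plant is also simple, then for every $v>0$,*
$$\lim_{t\to\infty}\frac1{2t}\log J(vt,t)=\max\{E(v),0\},$$
*and this limit is positive for $v<v_*$. Consequently, $R_\varepsilon(t)/t\to v_*$ for every $\varepsilon>0$.*

Theorems 1(ii) and 2(i) give $R_\varepsilon(t)=\Theta(t)$ for every detectable plant with $\gamma>1$, simple or not.

For $d=1$ we can evaluate $G_v$. Let $X$ be the compact Riemann surface, possibly disconnected, obtained by normalizing and compactifying $V$. Put $D=\{|s|>1,\ |z|\ne1\}\subset X$. Let $H$ be the continuous function on $X$ satisfying

$$H\text{ is harmonic in }D,\qquad H=\log^+|s|\text{ outside }D.\tag{4}$$

Every boundary point of $D$ lies on an arc of $\{|s|=1\}$ or $\{|z|=1\}$, so this Dirichlet problem has a unique solution. At a point of $V$ with several preimages in $X$, let $H$ denote the largest of the values.

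**Theorem 3** (One dimension). *If $d=1$ and the plant is detectable, then*
$$E(v)=\sup\Big[H(z,s)-v\big|\log|z|\big|\Big],\qquad v_*=\sup\frac{H(z,s)}{\big|\log|z|\big|}.$$
*Both suprema run over $Z\cap\{|s|\ge1\}$, and $v_*=0$ if this set is empty.*

Thus each hidden mode contributes a harmonic average of the growth rates at real frequencies, divided by its own spatial growth rate.

Finally, fix a finite stencil in $\mathbb Z^d$ that contains the origin and the unit vectors. Let $A$ have free coefficients on this stencil. Let $C$ either have free coefficients on the stencil or equal $[\,0\ \ I_p\,]$ with $1\le p<n$. In the second case, each site measures $p$ of its own states. *Generic* means outside a proper algebraic subset of the coefficient space.

**Theorem 4** (Number of sensors). *A generic plant in either family has the following properties.*

*(i) If $p>d$, then $\gamma=0$.*

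*(ii) If $p<d$, then $\gamma=\rho$. If also $\rho>1$, then for every sequence $R_t=o(t)$,*
$$\lim_{t\to\infty}\frac1{2t}\log J(R_t,t)=\log\rho.$$

*(iii) It is detectable if $2p>d$, and simple if $p\ge d-1$.*

The exponent $\log\rho$ is the one obtained with no measurements at all. For example, take $d=3$ and $p=2$. Almost every unstable plant then has a stable Kalman filter with exponentially decaying gain. Yet its best estimator of any fixed radius diverges at the open-loop rate.

## IV. The Exposure Test

### A. Estimators as polynomial identities

The optimal estimate is linear, so it has the form $\sum_{\tau<t}[k_\tau y_{t-1-\tau}](0)$ with each $k_\tau$ of radius $R$. Define

$$e_0=I,\qquad e_{\tau+1}=e_\tau A-k_\tau C.\tag{5}$$

By telescoping, the error is the value at the origin of

$$e_t\psi_0+\sum_{\tau<t}\big(e_\tau w_{t-1-\tau}-k_\tau\eta_{t-1-\tau}\big).$$

This gives the usual dual formula

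$$J(R,t)=\min\Big(\sum_{\tau\le t}\|e_\tau\|_2^2+\sum_{\tau<t}\|k_\tau\|_2^2\Big).\tag{6}$$

In particular, $J\ge1$ and $J$ is nondecreasing in $t$.

We call a solution of (5) a *scheme* of horizon $t$ and radius $R$. The radius constrains only the $k_\tau$, and $e_t$ then has radius $R+\ell t$. Complex coefficients are allowed, since taking their real parts does not increase the cost. The *peak cost* of a scheme is the maximum of $\sum|e_\tau(z)|^2+\sum|k_\tau(z)|^2$ over $\mathbb T^d$. It bounds the cost in (6).

Put $K=\sum_{\tau<t}k_\tau s^{t-1-\tau}$ and $Q=\sum_{\tau<t}e_\tau s^{t-1-\tau}$. Then (5) is equivalent to

$$s^tI=Q(z,s)(sI-A(z))+K(z,s)C(z)+e_t(z).\tag{7}$$

At a hidden mode, (7) gives $e_t(z)\xi=s^t\xi$.

**Remark 1** (Correlated noise). Suppose $\psi_0$, $w_t$ and $\eta_t$ instead have time-independent spatial spectral densities bounded above and below by positive multiples of $I$. Then (6) changes by at most a constant factor. All conclusions on boundedness and exponential growth are therefore unchanged.

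**Lemma 1** (Bounded error implies near-optimality). *Let the plant be detectable and $R_t$ nondecreasing. Suppose there are schemes of every horizon $t$, with radius $R_t$ and uniformly bounded peak cost. Then for all $m,t\ge0$,*
$$J(R_t+m,t)-J(\infty,t)\le Me^{-cm}.$$

The proof is in Appendix I.

### B. The local picture

Let $(z_0,s_0)\in V$ with $|s_0|>r$. Choose a closed disc $B\subset\{|s|>r\}$, centered at $s_0$, that contains no other eigenvalue of $A(z_0)$. Choose a small ball $U$ about $z_0$ over which no eigenvalue meets $\partial B$. The total Riesz projector $\Pi_B(z)$ for $B$ is holomorphic on $U$. Call a regular point *nearby* if it lies in $U\times B$.

**Lemma 2.** *If all nearby points are $r$-linked, every hidden mode at $(z_0,s_0)$ is $r$-exposed. If none is $r$-linked, no such mode is $r$-exposed. The first case holds when $z_0\in\mathbb T^d$.*

*Proof.* Note that $\Pi_B(z_0)\xi=\xi$. In the first case, a row $f$ as in Definition 1 satisfies $f\Pi_B=0$, so $f(z_0)\xi=0$. In the second case, some row of $\Pi_B$ violates the definition.

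If $z_0\in\mathbb T^d$, the set $U\setminus\{\delta=0\}$ is connected and meets $\mathbb T^d$. Lifting a path in this set joins any nearby point to $V_0$, with $s$ staying in $B$. ∎

It follows that $\gamma\le\rho$, and that $\gamma<1$ implies detectability.

### C. Proof of Theorem 1(ii)

Fix an optimal scheme and write $J=J(R,t)$. On $V_1^\circ$, define the holomorphic matrix function

$$\begin{aligned}g(z,s)&=\operatorname*{Res}_{\sigma=s}\ \sigma^{-t}e_t(z)(\sigma I-A(z))^{-1}\\&=\operatorname*{Res}_{\sigma=s}\ \big(I-\sigma^{-t}K(z,\sigma)C(z)\big)(\sigma I-A(z))^{-1}.\end{aligned}\tag{8}$$

The two expressions agree by (7).

*Step 1: $g$ is small on linked points.* We have $\sigma^{-t}K=\sum_\tau k_\tau\sigma^{-1-\tau}$. Hence (1) and the second expression give

$$\|g\|_L\le Me^{MR}\sqrt J\qquad\text{for each compact }L\subset V_1^\circ.\tag{9}$$

Let $r>1$. On compact subsets of $V_0\cap V_r^\circ$, the first expression gives $|g|\le M(1+R+t)^{d/2}r^{-t}\sqrt J$. Every linked component contains a real cube in $V_0$, in the chart $z=e^{i\lambda}$. By Fact 1, each compact set $L$ of $r$-linked points has a $\vartheta>0$ with

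$$\|g\|_L\le M(1+t)^{d/2}e^{MR}\,r^{-\vartheta t}\sqrt J.\tag{10}$$

*Step 2: an exposed mode keeps $g$ large.* Since $\gamma>1$, some mode $(z_0,s_0,\xi)$ is $r$-exposed with $r>1$. With $U$ and $B$ as above, put

$$\Lambda(z)=\delta(z)^N\sum_{s\in B,\ (z,s)\ r\text{-linked}}\Pi(z,s).$$

The denominators in the residue formula for $\Pi$ are products of differences of distinct eigenvalues. So for large $N$, the function $\Lambda$ is locally bounded and extends holomorphically to $U$.

If a holomorphic row $f$ satisfies $f\Lambda=0$, then $f\Pi_B$ annihilates every linked projector. Exposure then gives $f(z_0)\xi=0$.

We make this implication quantitative. Let $\mathcal O$ be the ring of holomorphic germs at $z_0$, with maximal ideal $\mathfrak m$. By the Artin–Rees lemma, for some $N'$,

$$\mathcal O^n\Lambda\cap\mathfrak m^{N'}\mathcal O^n\subset\mathfrak m\,\mathcal O^n\Lambda.$$

Thus, if $f\Lambda$ vanishes to order $N'$, then $f\Lambda=f'\Lambda$ for some $f'$ with $f'(z_0)=0$, and again $f(z_0)\xi=0$. Therefore $f(z_0)\xi$ is a fixed linear function of finitely many Taylor coefficients of $f\Lambda$.

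In suitable linear coordinates centered at $z_0$, there is a closed polydisc in $U$ whose distinguished boundary $\Gamma$ avoids $\{\delta=0\}$. Cauchy's formula yields

$$|f(z_0)\xi|\le M\|f\Lambda\|_\Gamma$$

for all rows $f$ holomorphic on $U$. Apply this to the rows of

$$F(z)=\frac1{2\pi i}\oint_{\partial B}\sigma^{-t}e_t(z)(\sigma I-A(z))^{-1}\,d\sigma.$$

Here $F(z_0)\xi=s_0^{-t}e_t(z_0)\xi=\xi$, and $F\Pi=g$ at nearby points. Hence $|\xi|\le M\|g\|_L$, where $L$ is the compact set of linked points in $\Gamma\times B$. Combining this with (10) proves the claim. ∎

**Corollary 1** (Finite networks). *Suppose $\gamma>1$, and run (2) on $(\mathbb Z/N\mathbb Z)^d$. There is $c>0$, independent of $N$, such that for all large $N$ and all $t\ge N$, every estimator of radius $R\le cN$ has mean squared error at least $e^{cN}$.*

*Proof.* Formula (6) and monotonicity in $t$ also hold on the finite network. For $R<N/4$ and $t_0=\lfloor N/(4\ell)\rfloor$, no support in (5) wraps around. So the least error at time $t_0$ equals $J(R,t_0)$, and Theorem 1(ii) applies. ∎

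On such a network, each site needs measurements from a fixed fraction of all sites.

### D. Proof of Theorem 1(i)

Fix $r\in(\gamma,1)$ and put $\zeta=1/s$. Let $\mathcal S$ be the ring of Laurent polynomials in $z$ whose coefficients are holomorphic near $|\zeta|\le1$. The coefficient ring is a principal ideal domain whose maximal ideals correspond to the points of the closed disc. So $\mathcal S$ is Noetherian. By the Nullstellensatz for Jacobson rings, its maximal ideals correspond to the points of $\mathbb C_*^d\times\{|\zeta|\le1\}$.

**Lemma 3.** *There is a polynomial $h$ in $z$, with coefficients holomorphic in $|\zeta|<1/r$, that vanishes at all unlinked points of $V_r^\circ$ and has no zero on $\mathbb T^d\times\{|\zeta|\le1\}$.*

The proof is in Appendix II. Consider the module of rows

$$\mathcal N=\{f\in\mathcal S^n:\ h^nf=f'(I-\zeta A)\text{ for some }f'\in\mathcal S^n\}.$$

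We claim that

$$\mathcal N+\zeta\,\mathcal S^pC=\mathcal S^n.\tag{11}$$

Otherwise, there are a point $q=(z_0,\zeta_0)$ with $|\zeta_0|\le1$ and a vector $\xi\ne0$ that is annihilated at $q$ by the left side. The rows of $I-\zeta A$ lie in $\mathcal N$. Hence $\zeta_0\ne0$, and $(z_0,1/\zeta_0,\xi)$ is a hidden mode.

This mode is not $r$-exposed. So some holomorphic row $f(z)$ annihilates all linked projectors and has $f(z_0)\xi\ne0$. The function $f(I-\zeta A)^{-1}$ has no pole at linked points, and has poles of order at most $n$ at the other regular points. Thus $h^nf(I-\zeta A)^{-1}$ is holomorphic near $q$ outside $V\setminus V^\circ$. That set has codimension at least two, so the function is holomorphic near $q$.

Therefore $f$ solves the linear equations defining $\mathcal N$ over the ring $\mathcal O_q$ of holomorphic germs at $q$. This ring is flat over $\mathcal S$, because it and the localization of $\mathcal S$ at $q$ are Noetherian local rings with the same completion. So $f$ is an $\mathcal O_q$-linear combination of elements of $\mathcal N$. This forces $f(z_0)\xi=0$, a contradiction, and (11) follows.

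By (11), there are matrices $F'$ and $K'$ over $\mathcal S$ with

$$h^{-n}F'(I-\zeta A)+\zeta K'C=I.$$

Expand $h^{-n}F'=\sum e_\tau\zeta^\tau$ and $K'=\sum k_\tau\zeta^\tau$ for $z\in\mathbb T^d$. These coefficients satisfy (5), and the $k_\tau$ have a common finite radius. Both functions are holomorphic near $\mathbb T^d\times\{|\zeta|\le1\}$, so the coefficients decay geometrically, uniformly on $\mathbb T^d$. Truncation in time gives schemes of bounded peak cost, and Lemma 1 completes the proof. ∎

## V. The Sharing Speed

Put $\phi_v=\log^+|s|+v\kappa(z)$. Testing with monomials, and using the maximum principle from $\mathbb T^{d+1}$, gives

$$v\kappa+\max\{0,\log|s|-\log^+\rho\}\le G_v\le\phi_v.\tag{12}$$

Multiplying powers of a test polynomial by monomials in $z$ shows that $G_{v'}\ge G_v+(v'-v)\kappa$ for $v'>v$.

By detectability and compactness, $\kappa\ge\kappa_0>0$ on $Z\cap\{|s|\ge1\}$. Hence

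$$E(v)\le\log^+\rho-v\kappa_0,\qquad E(v')\le E(v)-(v'-v)\kappa_0.$$

So $v_*$ is finite, $E>0$ below $v_*$, and $E<0$ above it.

### A. Construction of estimators

**Proposition 1.** *If $\beta\ge1$ and $\log\beta>E(v)$, there are schemes of every horizon $t$ with radius $vt$ and peak cost at most $M\beta^{2t}$.*

*Proof.* We obtain all horizons at once from a single left inverse. For a scalar polynomial $g$, set

$$\|g\|_*=\max\Big\{\|g\|_{\mathbb T^{d+1}},\ \sup_{z\in\mathbb T^d}\|g(z,A(z))\|_{\rm op}\Big\}.$$

This norm is submultiplicative, and $\|g^k\|_*^{1/k}\to\|g\|_{\mathcal K}$ by the spectral radius formula. Let $\mathcal B$ be the commutative Banach algebra of formal series $\sum_{t\ge0}g_t\omega^t$, with $g_t\in\mathcal P_t$ and finite norm

$$\sum_t(1+t)^n\beta^{-t}\|g_t\|_*.$$

Taking powers shows that every character $\varphi$ satisfies

$$|\varphi(g\omega^t)|\le\beta^{-t}\|g\|_{\mathcal K},\qquad g\in\mathcal P_t.\tag{13}$$

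*Step 1: a left inverse.* Put $\mu=s\omega$, and fix an integer $m$ with $vm\ge\ell$. The matrix

$$\Xi=\begin{bmatrix}(1-\mu)I\\ \mu^{m-1}\omega\,(sI-A)\\ \mu^{m-1}\omega\,C\end{bmatrix}$$

has entries in $\mathcal B$. Suppose $\varphi(\Xi)\xi=0$ with $\xi\ne0$. Then $\varphi(\mu)=1$. Define $\zeta_0=\varphi(\omega)$ and $z_{0,i}=\varphi(z_i\mu^m)$. The latter is nonzero, with inverse $\varphi(z_i^{-1}\mu^m)$.

After multiplication by a power of $\mu$, any monomial of $\mathcal B$ is a product of the elements $z_i^{\pm1}\mu^m$, $\mu$ and $\omega$. This gives

$$\varphi(z^xs^j\omega^t)=z_0^x\,\zeta_0^{\,t-j}.$$

Thus $(I-\zeta_0A(z_0))\xi=0$ and $\zeta_0C(z_0)\xi=0$. So $\zeta_0\ne0$, and $(z_0,s_0)\in Z$ for $s_0=1/\zeta_0$.

Inequality (13) now reads $|g(z_0,s_0)|\le(|s_0|/\beta)^t\|g\|_{\mathcal K}$. Hence

$$0\le G_v(z_0,s_0)\le\log|s_0|-\log\beta.$$

This gives $|s_0|\ge1$ and $E(v)\ge\log\beta$, a contradiction. By Fact 2(a), $\Xi$ has a left inverse $[\,F\ \ Y\ \ W\,]$ over $\mathcal B$.

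*Step 2: extraction of the schemes.* Multiply the left-inverse identity by the formal series $\sum_j\mu^j$, and take the coefficient of $\omega^t$. The result is

$$s^tI=F_t+Q'(sI-A)+KC,$$

where

$$Q'=\sum_{\tau\le t-m}Y_\tau s^{t-1-\tau},\qquad K=\sum_{\tau\le t-m}W_\tau s^{t-1-\tau}.$$

Both $Q'$ and $K$ have radius $vt$ and degree less than $t$ in $s$. Both are bounded by $M\beta^t$ on $\mathbb T^{d+1}$.

Write $F_t=\sum_jF_{t,j}(z)s^j$, and divide on the right:

$$F_t=Q''(sI-A)+e_t,\qquad e_t=\sum_jF_{t,j}A^j.$$

The entries of $F_t$ have $\|\cdot\|_*$ norm at most $M(1+t)^{-n}\beta^t$. By the definition of that norm, $e_t$ obeys a bound of the same form on $\mathbb T^d$.

It remains to bound $Q''$, for which we use $Q''\chi=(F_t-e_t)\operatorname{adj}(sI-A)$. A polynomial $f(s)$ of degree at most $N$ satisfies $\|f\|_2\le(N+1)\|(s-a)f\|_2$ for every $a\in\mathbb C$. To see this, solve for its coefficients from the top if $|a|\le1$, and from the bottom otherwise. Applying this to the $n$ linear factors of $\chi(z,\cdot)$ gives $\|Q''(z,\cdot)\|_2\le M\beta^t$ for $z\in\mathbb T^d$.

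Now (7) holds with $Q=Q'+Q''$, and the peak cost is as claimed. ∎

### B. Proof of Theorem 2

For (i), choose $v'\in(v_*,v)$. Apply Proposition 1 at speed $v'$ with $\beta=1$, and then Lemma 1 with $m=(v-v')t$.

Proposition 1 also gives the upper bound in (ii). For the lower bound, take an optimal scheme of radius $vt$. By (7),

$$\Psi:=(s^tI-KC)\operatorname{adj}(sI-A)=Q\chi+e_t\operatorname{adj}(sI-A).$$

Fix an integer $m$ with $vm\ge\ell$. The first expression shows that the entries of $\Psi$ lie in $\mathcal P_{t+nm}$, and bounds them on $\mathbb T^{d+1}$. The second bounds them on $V_0$, where $\chi=0$. Together they give

$$\|\Psi\|_{\mathcal K}\le M(1+t)^{(d+1)/2}\sqrt{J(vt,t)}.$$

Let $(z,s,\xi)$ be a hidden mode with $|s|>1$. By simplicity, the adjugate there is nonzero and its columns are multiples of $\xi$. So $\Psi(z,s)=s^t\operatorname{adj}(sI-A(z))$, and the definition of $G_v$ gives

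$$c|s|^t\le e^{(t+nm)G_v(z,s)}\|\Psi\|_{\mathcal K}.$$

Therefore $\liminf\frac1{2t}\log J(vt,t)\ge\log|s|-G_v(z,s)$. Modes with $|s|=1$ contribute at most zero to $E(v)$, and $J\ge1$. This proves the limit formula. Combined with (i), it gives $R_\varepsilon(t)/t\to v_*$. ∎

### C. Proof of Theorem 3

Put $\Phi=\phi_v-G_v$. It suffices to show that $\Phi=H$ on $V$.

The function $\Phi$ is upper semicontinuous, and by (12),

$$0\le\Phi\le\min\{\log^+|s|,\log^+\rho\}.$$

Also $\Phi=0$ off $V$. This follows by testing with $\chi$ times a monomial, since $\chi$ vanishes on $V_0$.

*Step 1: $\Phi\ge H$.* Let $g\in\mathcal P_t$ with $\|g\|_{\mathcal K}\le1$. Away from the finitely many points with $z\in\{0,\infty\}$, the function $\phi_v-\frac1t\log|g|$ is nonnegative. It is superharmonic or infinite on each component of $D$, and at least $\log^+|s|$ outside $D$. By the extended maximum principle, it dominates $H$. Take the infimum over $g$ and $t$.

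*Step 2: a local maximum principle.* Let $q\in V$ satisfy $\Phi(q)>0$ and $|z|\ne1$. We claim that, for $f$ holomorphic near $q$ in $\mathbb C^2$, the restriction of $\Phi+\Re f$ to $V$ cannot have a strict local maximum at $q$.

Use the algebra $\mathcal B$ with $\beta=1$. A character with $\varphi(\omega)\ne0$ is evaluation at the point with coordinates $\varphi(z\omega^m)/\varphi(\omega)^m$, $\varphi(\mu)/\varphi(\omega)$ and $\varphi(\omega)$. By (13) and the definition of $G_v$, these characters form exactly the set

$$\{(z,s,\omega):\ 0<|\omega|\le e^{-G_v(z,s)}\},$$

with its usual topology.

The Shilov boundary lies in $\mathcal K\times\mathbb T$. Indeed, if $b\in\mathcal B$ has degree $N$ in $\omega$, then (13) and Cauchy's estimate give $|\varphi(b)|\le(N+1)\|b\|_{\mathcal K\times\mathbb T}$. Taking powers removes the factor $N+1$.

Suppose the claim fails. At $q$ we have $|s|>1$, so $\phi_v$ is pluriharmonic near $q$. Hence there is a holomorphic $f_1$, with $f_1(q)=G_v(q)$, such that $\Re f_1-G_v$ has a strict local maximum on $V$ at $q$.

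Put $\omega_0=e^{-G_v(q)}$. Since $\omega_0>e^{-\phi_v(q)}$ and $G_v=\phi_v$ off $V$, all characters near $(q,\omega_0)$ lie over $V$. Among them, $|1+\omega e^{f_1}|$ equals $2$ at $(q,\omega_0)$ and is smaller elsewhere.

On a small polydisc about that point, $1/\omega$ is a uniform limit of polynomials in $\omega$. So $z$, $s$ and hence $1+\omega e^{f_1}$ are uniform limits there of elements of $\mathcal B$. As $q\notin\mathcal K$, this contradicts Fact 2(b).

*Step 3: $\Phi\le H$.* Take a component $D'$ of $D$. We may suppose that $|z|<1$ on it, using $1/z$ otherwise. Let

$$u=|z|^2-1+\sum_a\log\frac{|z-a|}2\le0,$$

where $a$ runs over $0$ and the zeros of $\delta$ in the unit disc. For $\epsilon>0$, the function $\Phi-H+\epsilon u$ is upper semicontinuous on $\overline{D'}$ and nonpositive on its boundary.

If it were positive somewhere, it would attain its maximum at an interior regular point $q$ with $\Phi(q)>0$. Near $q$, we can write

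$$\epsilon u-H=\Re f+\epsilon|z-z(q)|^2$$

with $f$ holomorphic in $z$. Then $\Phi+\Re f$ has a strict local maximum at $q$, contrary to Step 2. Letting $\epsilon\to0$ gives $\Phi\le H$ at the regular points of $D$. The same inequality holds outside $D$, since $\Phi\le\log^+|s|$.

The remaining points of $V$ are isolated. If $\Phi>H$ at one of them, then $\Phi$ itself has a strict local maximum there, again contrary to Step 2. ∎

## VI. The Number of Sensors

We now prove Theorem 4. Let $N$ be the number of free coefficients. We allow complex coefficients except when discussing detectability. A proper complex algebraic subset meets the real coefficient space in a proper algebraic subset.

### A. Dimension counts

The triples $(z,s,[\xi])$, with $\xi$ taken up to scale, form a variety of dimension $d+n$. Being a hidden mode imposes $n+p$ independent conditions. So the variety of plants with a marked hidden mode has dimension $N+d-p$. If $p>d$, a generic plant has no hidden mode, which proves (i). This is the count familiar from [9], [10].

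Marking a two-dimensional space of eigenvectors containing $\xi$ adds $n-2$ parameters and $n$ conditions. The dimension becomes $N+d-p-2$, so a generic plant is simple if $p\ge d-1$.

For real coefficients and $z\in\mathbb T^d\setminus\{\pm1\}^d$, the free symbols still take arbitrary complex values. The corresponding real dimension is $N+d-2p$. At each $z\in\{\pm1\}^d$, the pair $(A(z),C(z))$ is generically observable. This proves (iii).

### B. Fewer sensors than dimensions

**Lemma 4.** *Let $p<d$. For a generic plant, $s$ is nowhere locally constant on $V^\circ$. Outside a finite set of values, the map $s:V^\circ\to\mathbb C$ is a fiber bundle whose fibers are connected and meet $Z$.*

*Proof.* For $z\ne z'$, the map $A\mapsto(A(z),A(z'))$ is onto. So a generic $A$ has no constant eigenvalue, and its $\chi$ is squarefree.

*Hidden modes.* Start from $A=\operatorname{diag}(z_1,2,\dots,n)$ and the column $(z_2-1,\dots,z_{p+1}-1)^\top$. If $C$ is free, make this its first column and set the others to zero. If $C=[\,0\ \ I_p\,]$, put it in the last $p$ entries of the first column of $A$.

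There is a hidden mode at $z=(1,\dots,1)$, $s=1$, $\xi=(1,0,\dots,0)^\top$, and $A(z)$ has distinct eigenvalues there. The $n+p$ equations have invertible Jacobian in $z_1,\dots,z_{p+1},\xi_2,\dots,\xi_n$. So a hidden mode with distinct eigenvalues persists for all nearby $(A,C,s)$. The set of $(A,C,s)$ admitting one is constructible and has interior. It therefore contains a nonempty Zariski-open set.

*Connectedness.* We use the two-point argument from Bertini theory [20]. Let $Y_{A,s}$ be the set of $z$ at which $A(z)$ has $n$ distinct eigenvalues, one of them $s$. Since $d\ge2$, it has no isolated points. By Fact 3, these sets form a fiber bundle over a nonempty Zariski-open set $O$ of pairs $(A,s)$.

Consider the variety of quadruples $(A,s,z,z')$ with $z\ne z'$ in $Y_{A,s}$. It is an affine bundle over the space of data

$$\big(s,\ z,\ z',\ sI-A(z),\ sI-A(z')\big).$$

That space is irreducible, because the singular matrices with distinct eigenvalues form an irreducible variety. Hence the quadruples over $O$ form a connected set.

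Those with $z$ and $z'$ in the same component of $Y_{A,s}$ form a nonempty subset that is open and closed. So all fibers over $O$ are connected. Fixing a generic plant gives the lemma. ∎

*Proof of Theorem 4(ii).* Let $0<r<\rho$. By Lemma 4, a dense subset of $V_r^\circ$ is a bundle with connected base and connected fibers. Thus $V_r^\circ$ is connected. It meets both $V_0$ and $Z$, so Lemma 2 gives $\gamma\ge r$. Hence $\gamma=\rho$.

Now let $1<r<\rho$ and $R_t=o(t)$. Choose $q_1\in V_0\cap V_r^\circ$ in a nonexceptional fiber, and choose $q_0\in Z$ in the same fiber. Pass to a subsequence along which $\frac1{2t}\log J(R_t,t)$ tends to its lower limit $E_0$.

Let $g_t$ be the function (8) at horizon $t$, and let $u$ be the upper semicontinuous regularization of $\limsup\frac1t\log|g_t|$. By (9), $u$ is plurisubharmonic on $V_1^\circ$ and $u\le E_0$.

At the hidden mode, $g_t(q_0)\xi=\xi$, so $u(q_0)\ge0$. By the last assertion of Fact 1, (10) holds near $q_1$ with $\vartheta$ arbitrarily close to one. So $u(q_1)\le E_0-\log r$.

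The points $q_0$ and $q_1$ lie in one connected algebraic fiber. They are therefore joined within it by a chain of irreducible algebraic curves. The normalization of each curve is a compact Riemann surface with finitely many punctures, on which every subharmonic function bounded above is constant. Hence $u(q_0)=u(q_1)$, and $E_0\ge\log r$.

Letting $r\to\rho$ gives the lower bound. Taking all $k_\tau=0$ in (6) gives the upper bound. ∎

## VII. Case Studies

### A. Unstable diffusion with a completely decentralized gain

Let $d=n=p=1$, and write $z=e^{i\lambda}$. Take

$$A=1+\tfrac18\cos\lambda,\qquad C=2-\cos\lambda.$$

Put $F=A-C/4=\frac12+\frac38\cos\lambda$. Give $w_t$ the spectral density $1-AF$ and $\eta_t$ the density $4CF$, both strictly positive. Let $\psi_0$ remain white.

At error density $1$, the innovation density is $C^2+4CF=4AC$. The Kalman gain is then $AC/(4AC)=1/4$, and the next error density is $AF+(1-AF)=1$. So at every time the optimal filter is

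$$\tilde\psi_{t+1}=F\tilde\psi_t+\tfrac14y_t,$$

and its error variance is one. This is the discrete counterpart of the matching condition of [1]. The gain uses only the site's own measurement.

However, $C$ vanishes at $z=2\pm\sqrt3$, where $s=5/4$. On $[1,2+\sqrt3]$ we have $A\ge9/8=\rho$, so $\gamma=9/8$ by (3). By Theorem 1 and Remark 1, every estimator of fixed radius diverges exponentially.

The speed has a closed form. The function $s=A(z)$ maps each of the two components of $D$ conformally onto $\{|s|>1\}\setminus(1,9/8]$, including infinity. There $\log|s|-H$ is the Green function with pole at infinity. The map $s\mapsto(s+1)^2/(4s)$ sends this domain to the complement of $[0,289/288]$, and sends $5/4$ to $81/80$. Thus, at the hidden modes,

$$H=\log\frac54-\operatorname{arccosh}\frac{1471}{1445}\approx0.0337,\qquad v_*=\frac{H}{\log(2+\sqrt3)}\approx0.0256.$$

The radius must grow by about one site every 39 steps. The Kalman filter obtains this distant information through the estimates that neighbors pass along.

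### B. An unstable hidden mode that does no harm

Take $A=2z+1/(32z)$ and $C=z-1/100$. The plant is unstable, with $\rho=65/32$, and its hidden mode has $s=3.145$.

Since $e_t(1/100)=s^t$, inequality (1) rules out schemes of bounded cost in which the $e_t$ also have bounded radius. So no fully localized stable response exists.

On the other hand, $|A|\le1/2$ on $|z|=1/8$, and every path in (3) crosses this circle. Hence $\gamma\le1/2$, and a bounded measurement radius is nearly optimal for all time. The location of the hidden modes relative to the linked region matters, and a rank test alone cannot see it.

### C. Diffusion on the real line

The obstruction also occurs in the continuum. Consider

$$\partial_t\psi=\partial_x^2\psi+\psi+w,\qquad y=\mathcal C\psi+\eta,\qquad \hat{\mathcal C}(\lambda)=\frac{\lambda^2+1}{\lambda^2+9},$$

with independent white Gaussian noises and initial state. Let an estimator of $\psi(0,t)$ have a square-integrable kernel $k(x,\tau)$ supported in $|x|\le R$, and error variance $J$. Put $a=1-\lambda^2$ and

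$$f(\lambda)=1-\hat{\mathcal C}(\lambda)\int_0^t\!\!\int_{-R}^Re^{i\lambda x-\tau a}k(x,\tau)\,dx\,d\tau.$$

The contributions of $\eta$ and the initial state give

$$J\ge\|k\|_{L^2}^2+\frac1{2\pi}\|e^{ta}f\|_{L^2(\mathbb R)}^2.$$

On the rectangle $|\Re\lambda|\le\frac12$, $0\le\Im\lambda\le2$, we have $\Re a\ge\frac34$. So $|f|\le Me^{3R}(1+\sqrt J)$ there. On the bottom side, the $L^2$ norm of $f$ is at most $Me^{-3t/4}\sqrt J$.

But $f(i)=1$, and harmonic measure at $i$ has bounded density on the bottom side. Subharmonicity of $\log|f|$ and Jensen's inequality give $1+\sqrt J\ge c\,e^{ct-3R}$.

## VIII. Conclusion & Future Work

*Conclusion:* The range of a Kalman gain and the range of the measurements that a site needs can behave very differently. For finite-range lattice plants with $\gamma\ne1$, the exposure decides whether the latter stays bounded. For simple detectable plants, its linear growth rate is exactly $v_*$. These thresholds do not change under nondegenerate spatial shaping of the noise, even when that shaping decentralizes the gain.

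*Future Work:* We have not settled the threshold case $\gamma=1$, or the exact speed for plants that are not simple. In the continuum we have treated only one example, and a general theory there remains to be developed.

## Appendix I: Proof of Lemma 1

Regard $u=(e_0,\dots,e_t,k_0,\dots,k_{t-1})$ as an element of a Hilbert space of $L^2(\mathbb T^d)$ matrices. Define

$$Tu=\big(e_0,\ (e_{\tau+1}-e_\tau A+k_\tau C)_{\tau<t}\big).$$

Then (5) reads $Tu=b$ with $b=(I,0,\dots,0)$.

By detectability and compactness, there is a bounded, piecewise constant gain $L(z)$ with $|(A-LC)^\tau|\le Me^{-c\tau}$ on $\mathbb T^d$. Setting $k_\tau=e_\tau L$ gives a right inverse of $T$ that is bounded uniformly in $t$. Thus $cI\le TT^*\le MI$.

The centralized optimum is $u_*=T^*(TT^*)^{-1}b$. For a small fixed $\alpha>0$, put

$$u^{(j)}=\alpha T^*\sum_{i<j}(I-\alpha TT^*)^ib,\qquad b'=b-Tu^{(j)}=(I-\alpha TT^*)^jb.$$

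Both $\|u^{(j)}-u_*\|$ and $\|b'\|$ are at most $Me^{-cj}$. All components of $u^{(j)}$ and $b'$ have radius $2\ell j$. Since $TT^*$ is block tridiagonal in time, $b'$ has at most $j+1$ nonzero components $b'_\tau$.

For each of them, take the given scheme of horizon $t-\tau$, delay it by $\tau$ steps, and multiply it on the left by $b'_\tau$. Its image under $T$ is $b'_\tau$ in position $\tau$ and zero elsewhere. Its norm is at most $M\|b'_\tau\|_2$, by the bound on the peak cost.

Adding these corrections to $u^{(j)}$ gives a scheme $u$ of radius $R_t+2\ell j$ with $\|u-u_*\|\le M(j+1)e^{-cj}$. Since $u_*\perp\ker T$, its excess cost is $\|u-u_*\|^2$. Take $j=\lfloor m/(2\ell)\rfloor$. ∎

## Appendix II: Proof of Lemma 3

We adapt the symmetric-function proof of Chow's theorem. An eigenvalue that is locally constant in $z$ is globally constant, so the corresponding points of $V_r^\circ$ are linked. If there are no unlinked points, take $h=1$.

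Otherwise, clear denominators in $\det(I-\zeta A)$. Let $P$ be the product of its distinct irreducible factors other than the $z_i$. After an invertible linear change from $z$ to $(u_1,u')$, the leading coefficient of $P$ in $u_1$ is a nonzero polynomial $P_0(\zeta)$.

There is a nonzero polynomial $\Sigma(u',\zeta)$, divisible by $\zeta P_0$, off whose zeros the roots $u_1^{(j)}$ of $P$ are distinct and correspond to regular points. On the connected set $\{\Sigma\ne0,\ |\zeta|<1/r\}$, the property of being linked is locally constant along each root. Define

$$h=\prod_{j\ \text{unlinked}}P_0(\zeta)\big(u_1-u_1^{(j)}\big).$$

Its coefficients in $u_1$ are single-valued and holomorphic. Each $P_0u_1^{(j)}$ solves a monic equation with polynomial coefficients. So the coefficients of $h$ are locally bounded and grow at most polynomially in $u'$. By the Riemann extension theorem and Liouville's theorem, $h$ is a polynomial in $z$ with coefficients holomorphic in $|\zeta|<1/r$. Divide out all factors $\zeta-\zeta_0$ with $|\zeta_0|<1/r$. There are finitely many, since the leading coefficient is a power of $P_0$.

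A hypersurface component of $\{h=0\}$ or $\{P=0\}$ that lies in $\{\Sigma=0\}$ is invariant under translation in $u_1$. The leading coefficient vanishes on it, so $\zeta$ is constant there. No such component remains in $\{h=0\}$, and none contains an open set of unlinked points. Therefore $\{h=0\}$ is exactly the closure of the unlinked points.

A zero of $h$ in $\mathbb T^d\times\{|\zeta|\le1\}$ would then be a point of $V_0$, with $|s|\ge1>r$, that is a limit of unlinked points. Lemma 2 excludes this. ∎

## References

[1] J. Arbelaiz, B. Bamieh, A. E. Hosoi and A. Jadbabaie, "Optimal estimation in spatially distributed systems: how far to share measurements from?" arXiv:2406.14781, 2024.

[2] B. Bamieh, F. Paganini and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[3] N. Motee and Q. Sun, "Sparsity and spatial localization measures for spatially distributed systems," arXiv:1402.4148.

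[4] S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, 2023.

[5] Y.-S. Wang, N. Matni and J. C. Doyle, "Localized LQR optimal control," arXiv:1409.6404.

[6] E. Jensen and B. Bamieh, "An explicit parametrization of closed loops for spatially distributed controllers with sparsity constraints," arXiv:2012.04792.

[7] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[8] E. W. Kamen, *Lectures on Algebraic System Theory: Linear Systems over Rings*, NASA Contractor Report 3016, 1978.

[9] K. L. Law, R. M. Fossum and M. N. Do, "Generic invertibility of multidimensional FIR filter banks and MIMO systems," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[10] S. Shankar, "The Hautus test and genericity results for controllable and uncontrollable behaviors," arXiv:1310.4688.

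[11] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: dimension-dependent limitations of local feedback," arXiv:1112.4011.

[12] R. J. Briggs, *Electron-Stream Interaction with Plasmas*, MIT Press, 1964.

[13] W. L. Green and E. W. Kamen, "Stabilizability of linear systems over a commutative normed algebra with applications to spatially-distributed and parameter-dependent systems," *SIAM J. Control Optim.*, vol. 23, 1985.

[14] B. S. Magnússon, Á. E. Sigurðardóttir, R. Sigurðsson and B. Snorrason, "Polynomials with exponents in compact convex sets and associated weighted extremal functions – Fundamental results," arXiv:2305.04779.

[15] J. Wermer, "Subharmonicity and hulls," *Pacific J. Math.*, vol. 58, 1975.

[16] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, 1995.

[17] M. Klimek, *Pluripotential Theory*, Oxford University Press, 1991.

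[18] T. W. Gamelin, *Uniform Algebras*, Prentice-Hall, 1969.

[19] J.-L. Verdier, "Stratifications de Whitney et théorème de Bertini–Sard," *Invent. Math.*, vol. 36, 1976.

[20] J.-P. Jouanolou, *Théorèmes de Bertini et applications*, Birkhäuser, 1983.
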